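# The Price of Partial Regret Feedback: Exact Worst-Case Learning Times on Binary Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

**RegPO** adds regret-based advantages to the policy gradient. On its Hard-Safe tree, a constant weight on these advantages reduces the learning time from exponential to polynomial. We determine how far this guarantee extends, for continuous expected updates of tabular policies. Consider feedback that falls short of $Q^\star$ by at most a fraction $\alpha$ of $Q^\star-Q^\pi$. Take deterministic binary trees with optimal return one, at most $H+1$ decisions per trajectory, and initial action probabilities at least $1/N$. In the worst case over such trees and feedback, the time to reach return $v$ is a tower of exponentials in $N$. For all but $H$ values of $v\in(0,1)$, its height is *exactly* the $v$-quantile of the largest generation after $H$ rounds of a pure-birth process with birth probability $\alpha$. For the exact combined advantage $A^\pi+wA^\star$ on binary trees, the fraction of the optimal return guaranteed in polynomial time is exactly $w/(w+H)$. Our upper bounds allow stochastic transitions, and our lower bounds also hold from the uniform policy when prefixes have $N$ actions. Finally, we give a tree on which the combined update is exponentially slower than either of its components.

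## 1 Introduction

A policy-gradient update can suppress an optimal action because the policy has not yet learned what to do after it. **RegPO** (Anonymous, 2027) counters this by adding an estimate of the optimal advantage $A^\star$, with weight $w$, to the current-policy advantage $A^\pi$. Its authors prove that a sufficiently large constant $w$ gives learning time $O(H^2/\epsilon)$ on the Hard-Safe tree. They prove a similar bound for a complete tree with one superior leaf, and they use $w=1$ in their agentic experiments.

However, these trees contain at most one prefix at which $A^\pi$ and $A^\star$ disagree. A long task may contain many. Small concessions can then accumulate along a trajectory, and a suppressed branch can contain further suppressed branches. We ask what return a given amount of regret-based feedback guarantees within a given learning time.

For binary trees, the answer is a staircase. Polynomial time secures a certain fraction of the optimal return, and each further step costs one more exponentiation. When the feedback is only known to close a fixed fraction of the gap between $Q^\pi$ and $Q^\star$, we compute every step exactly. The steps form the distribution function of the height of a branching process (Theorem 1).

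For the exact combined advantage, the first step is $w/(w+H)$ (Theorem 2). Polynomial-time $\epsilon$-optimality therefore requires $w\ge H(1-\epsilon)/\epsilon$, and any larger weight suffices. With $w=1$, attaining half of the optimal return can take a tower of height $\lfloor H/3\rfloor$, even though $A^\star$ is supplied without error. Section 3.3 gives extensions to larger action sets, and Section 4 gives examples. Related work is discussed in Section C.

## 2 Preliminaries

**Problem setup.** We consider a finite tree-structured Markov decision process (MDP) with root $\xi_0$ and $n$ nonterminal prefixes. Decisions occur at steps $t\in\{0,\dots,H\}$, where $H\ge1$. Trajectories may terminate early, and transitions may be stochastic. Rewards are terminal, undiscounted, and in $[0,1]$. The MDP is *binary* if every nonterminal prefix has two actions. We write $d(\xi)$ for the probability that the current policy $\pi$ reaches $\xi$. Values $V^\pi$ and $V^\star$ without an argument refer to the root. All initial action probabilities are at least $1/N$.

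**Expected updates.** Let $F(\xi,a)$ be the action-value feedback at learning time $\tau$. At a binary prefix, let action $a$ have probability $p$ and log-odds $z$, and let $b$ be the other action. As in Anonymous (2027, Equation 5),

$$\dot z=d(\xi)\,p(1-p)\,D,\qquad D:=F(\xi,a)-F(\xi,b).$$

Since $1/p=1+e^{-z}$, this is equivalent to

$$\frac{\mathrm d}{\mathrm d\tau}\frac1p=-d(\xi)(1-p)^2D. \tag{1}$$

Our upper bounds apply to every absolutely continuous solution on $[0,\infty)$ with measurable feedback.

**Definition 1 (Residual).** *Feedback has residual $\alpha\in(0,1)$ if, at every prefix, action, and learning time,*

$$\alpha Q^\pi+(1-\alpha)Q^\star\le F\le Q^\star .$$

Action-independent baselines cancel, so the combined advantage $\lambda A^\pi+(1-\lambda)\widehat A$ corresponds to $F=\lambda Q^\pi+(1-\lambda)\widehat Q$. If $(1-\beta)Q^\pi+\beta Q^\star\le\widehat Q\le Q^\star$, this feedback has residual $1-(1-\lambda)\beta$. On the Hard-Safe tree, this condition on $\widehat Q$ implies the estimated-gap condition of Anonymous (2027, Theorem 2).

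The *exact mixture* is the case $\widehat Q=Q^\star$. It has residual $\lambda$ and is proportional to $A^\pi+wA^\star$, where $w=(1-\lambda)/\lambda$.

**Learning times.** Let $T_{\rm hit}(v)$ be the first time at which $V^\pi\ge v$. Let $T_{\rm below}(v)$ be the Lebesgue measure of $\{\tau\ge0:V^\pi<v\}$, so that $T_{\rm hit}(v)\le T_{\rm below}(v)$. Define $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{k+1}(x)=\exp(\mathrm{tow}_k(x))$. For an integer $k\ge1$ and a tolerance $\delta\in(0,1)$, we write

$$S:=\sum_{i=0}^k\binom{H+1}{i},\qquad \eta:=\frac{\delta}{2S}.$$

## 3 Return Guarantees under Regret-Based Feedback

### 3.1 The Exact Trade-off between Return and Time

**A branching process.** Start with one individual of generation zero. In each round, every individual present independently has one child with probability $\alpha$, and nobody dies. Let $\Gamma_h$ be the largest generation after $h$ rounds, and put $m_k(h):=\mathbb P(\Gamma_h<k)$. Then $m_0(h)=0$, and $m_k(0)=1$ for $k\ge1$. Conditioning on the first round gives

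$$m_k(h)=m_k(h-1)\big[1-\alpha+\alpha\,m_{k-1}(h-1)\big]. \tag{2}$$

In particular, $m_1(H)=(1-\alpha)^H$, and $m_k(H)=1$ for $k>H$. Generation $k$ has expected size $\binom Hk\alpha^k$, so

$$1-m_k(H)\le\binom Hk\alpha^k. \tag{3}$$

**Theorem 1.** *Fix $\alpha,\delta\in(0,1)$ and $k\ge1$.*

*(a) In every binary MDP, all feedback with residual $\alpha$ satisfies*

$$T_{\rm below}\big(m_k(H)V^\star-\delta\big)\le \mathrm{tow}_{k-1}(nN/\eta^3).$$

*(b) For $k\le H$, there are a deterministic binary tree with $V^\star=1$ and $n\le2S$, and a feedback rule with residual $\alpha$, with the following property. For every $N\ge12(H+1)/\eta$, some initialization gives*

$$V^\pi\le m_k(H)+\delta\qquad\text{for all }\tau\le\mathrm{tow}_k(\eta N/32).$$

Thus $k-1$ exponentiations suffice to approach the return $m_k(H)$, and $k$ can be needed to exceed it. The upper bound eliminates actions in $k$ rounds (Section D.1). The lower bound nests Hard-Safe decisions below both the Hard and the Safe action, with returns chosen to make each round tight (Section E.1).

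**Corollary 1 (Exact tower height).** *Fix $H$, $\alpha$, and a target $v$ with $m_k(H)<v<m_{k+1}(H)$, where $0\le k\le H$. Take the supremum over deterministic binary trees with $V^\star=1$, initializations, and feedback with residual $\alpha$. As $N\to\infty$,*

$$\sup T_{\rm hit}(v)=\mathrm{tow}_k(\Theta(N)).$$

*The height $k$ is the $v$-quantile of $\Gamma_H$. For fixed $\alpha,v\in(0,1)$, this quantile is $(\kappa_\alpha+o(1))H$ as $H\to\infty$, where*

$$\kappa_\alpha:=\inf_{s>0}\frac{\log(1+\alpha e^s)}{s}\in[\alpha,e\alpha].$$

### 3.2 The Exact Combined Advantage

The worst feedback in Theorem 1 is more accurate on some actions than on others. The exact mixture treats all actions alike, which improves the polynomial-time guarantee. Let $B\sim\mathrm{Binomial}(H,\lambda)$ and define

$$u_k(H):=\frac{\mathbb P(B\le k-1)}{\mathbb P(B\le k)},\qquad\text{so that}\qquad u_1(H)=\frac{w}{w+H}.$$

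**Theorem 2.** *Use the exact mixture with $\lambda\in(0,1)$.*

*(a) In every binary MDP and for every $T>0$,*

$$\frac1T\int_0^T V^\pi\,\mathrm d\tau\ \ge\ \frac{w}{w+H}V^\star-\frac{n\,[N+\log(1+NT)]}{T}.$$

*(b) Theorem 1(b) holds for this feedback with $u_k(H)$ in place of $m_k(H)$.*

Part (a) comes within $\delta$ of $\frac{w}{w+H}V^\star$ in time $\widetilde O(nN/\delta)$. Part (b) with $k=1$ gives a tree with $O(H)$ prefixes on which exceeding this return by $\delta$ takes time $\exp(\Omega(\delta N/H))$. The polynomial-time threshold for relative accuracy $\epsilon$ is therefore

$$w=H(1-\epsilon)/\epsilon .$$

Below this threshold, we determine the tower height up to a constant factor.

**Corollary 2 (Tower height for the exact mixture).** *Fix $H$, $\lambda\in(0,1)$, and $0<\epsilon\le1/2$, with $w<H(1-\epsilon)/\epsilon$. Let $k$ be the largest index with $u_k(H)<1-\epsilon$. Over deterministic binary trees with $V^\star=1$ and their initializations,*

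$$\mathrm{tow}_k(\Omega(N))\le\sup T_{\rm hit}(1-\epsilon)\le\mathrm{tow}_{8k+7}(O(N)).$$

*For $w=1$ and $\epsilon=1/2$, we have $k\ge\lfloor H/3\rfloor$.*

Theorem 2 is proved in Sections D.2 and E.1, and both corollaries in Section F.

### 3.3 Larger Action Sets

For general action sets, we use one softmax logit per action:

$$\dot\theta_{\xi,a}=d(\xi)\,\pi(a\mid\xi)\Big[F(\xi,a)-\sum_b\pi(b\mid\xi)F(\xi,b)\Big]. \tag{4}$$

**Theorem 3.** *Under Equation (4), the following statements hold.*

*(a) The lower bounds of Theorems 1(b) and 2(b) hold from the uniform policy, on deterministic trees with $N$ actions per prefix and $n\le N^{H+1}$.*

*(b) Suppose that each prefix has at most $K$ actions, the feedback has residual $\alpha$, and the initial policy is uniform. Then*

$$T_{\rm below}\big((1-\alpha)^HV^\star-\delta\big)\le nK\big((2H+4)/\delta\big)^4.$$

*(c) Without the uniform initialization in (b), for each $k\ge1$ there is $C=C(H,K,k,\delta)$ such that*

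$$T_{\rm below}\Big(\Big[1-\tbinom Hk\big((K-1)\alpha\big)^k\Big]V^\star-\delta\Big)\le\mathrm{tow}_{k-1}(CnN^K).$$

By (a) and (b), a weight of order $H/\epsilon$ remains necessary and sufficient for polynomial time from the uniform policy, when $\epsilon\le1/2$ and the number of actions is unrestricted. The proofs are in Sections D.3 and E.1.

## 4 Examples

**A five-decision task.** Table 1 evaluates both staircases for $H=4$ and $\alpha=\lambda=1/2$, which corresponds to $w=1$.

| Duration of the plateau | Worst feedback, $m_k(4)$ | Exact mixture, $u_k(4)$ |
|---|---|---|
| $\mathrm{tow}_1(\Omega(N))$ | $1/16$ | $1/5$ |
| $\mathrm{tow}_2(\Omega(N))$ | $135/512$ | $5/11$ |
| $\mathrm{tow}_3(\Omega(N))$ | $329/512$ | $11/15$ |
| $\mathrm{tow}_4(\Omega(N))$ | $15/16$ | $15/16$ |

Table 1: **Plateau returns.** For each entry and each fixed $\delta>0$, some tree keeps the return at most $\delta$ above the entry for the stated time.

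**A mixture slower than both components.** On the Hard-Safe tree, adding exact regret-based feedback never delays a return target above the Safe return (Anonymous, 2027, Theorem 2). This comparison fails when the safer branch must also be learned.

**Proposition 1.** *There is a deterministic binary tree with $n=7$ and $V^\star=1$, with an initialization for each large $N$, on which the feedback $\lambda Q^\pi+(1-\lambda)Q^\star$ gives*

$$T_{\rm hit}(4/5)\ \begin{cases}=O(N),&\lambda=0,\\ \ge e^{\Omega(N)},&\lambda=1/2,\\ =O(N^2),&\lambda=1.\end{cases}$$

The regret-based component quickly trains an inferior branch. The current-policy component then favors that branch and suppresses the optimal one. Section E.2 gives the proof.

## A Deferred Limitations

Our results are worst-case statements about continuous expected updates with independent logits. They do not model sampling noise, clipping, KL regularization, or shared parameters.

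The exact height in Corollary 1 is a worst case over feedback rules. It is attained by pure regret-based feedback whose accuracy depends on the action. For the exact mixture, we determine the first step exactly, but later heights only up to a constant factor. With more than two actions, our upper and lower bounds do not match in general beyond the first step. The binary lower bounds use a nonuniform initial policy, and their uniform versions use many actions.

## B Deferred Conclusion

A constant weight on regret-based feedback does not give polynomial-time learning on general trees. On binary trees, the exact combined advantage guarantees the fraction $w/(w+H)$ in polynomial time, and no larger fraction. Further training compensates poorly for a small weight or an inaccurate estimator, since each step of the guarantee in Theorem 1 costs another exponentiation.

## C Extended Related Work

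**Regret-Based Feedback.** The closest work is Anonymous (2027). We use its dynamics, its regret decomposition, and its Hard-Safe decision. Its Proposition 12 proves a singly exponential lower bound for a small regret weight, by measuring time through the cumulative visitation of the Hard branch. Our lower bound iterates that device. The matching upper bounds, the returns that make them tight, and the resulting thresholds are the contributions here. Updates driven by an expert's action values were studied earlier by Sun et al. (2017).

**Softmax Policy Gradient.** Mei et al. (2020) prove $O(1/t)$ convergence with instance-dependent constants. Li et al. (2021) chain delays across states to prove a lower bound of $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. Their result concerns $A^\pi$ alone and holds under a uniform start distribution. Our episodes start at the root, so the two bounds are not directly comparable. Integrating the reciprocal of an action probability, as in Equation (1), is standard; see, for example, Shang et al. (2026).

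**Process Rewards.** Liu et al. (2026) and Mousavi-Hosseini & Erdogdu (2026) establish benefits of step-level feedback over outcome feedback. Li et al. (2026) characterize the permanent loss caused by a fixed, inaccurate process reward. Feedback with residual $\alpha$ causes no permanent loss in our setting, since $m_{H+1}(H)=1$. Its cost appears in the learning time.

**Borrowed Techniques.** Section D.1 is a form of iterated elimination of dominated actions, whose difficulty for learning dynamics in games is studied by Wu et al. (2022). The summation in Section D.2 resembles the smoothness arguments of Roughgarden (2015). The substitution that solves Equation (11) is the discrete Cole–Hopf transformation (Hirota, 1979).

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 1(a)

**Deficits.** Set $m_j(-1):=1$ for all $j\ge0$, so that Equation (2) also holds at $h=0$. Define $e_j(h):=2\eta\sum_{i=1}^j\binom{h+1}{i}$. Then $e_k(H)=\delta-2\eta$, and Pascal's rule gives

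$$e_j(h)=e_j(h-1)+e_{j-1}(h-1)+2\eta\qquad(j\ge1,\ h\ge0). \tag{5}$$

For a prefix $\xi$ at step $t$, put $h=H-t$ and define

$$r_j(\xi):=\big[m_j(h)V^\star(\xi)-e_j(h)-V^\pi(\xi)\big]_+,\qquad r_j(\xi,a):=\mathbb E[r_j(\xi')\mid\xi,a],$$

where $\xi'$ is the next prefix. These deficits vanish for $j=0$ and at terminal prefixes. Averaging over $\xi'$ gives

$$Q^\pi(\xi,a)\ge m_j(h-1)Q^\star(\xi,a)-e_j(h-1)-r_j(\xi,a). \tag{6}$$

**Eliminated actions.** Fix $j\ge1$ and a nonterminal $\xi$. Put $\psi:=1-\alpha+\alpha m_{j-1}(h-1)\le1$. Definition 1 and Equation (6) imply

$$F(\xi,a)\ge\psi Q^\star(\xi,a)-e_{j-1}(h-1)-r_{j-1}(\xi,a). \tag{7}$$

Let $\mathcal B=\mathcal B_j(\xi)$ consist of the actions $b$ with $Q^\star(\xi,b)<\psi V^\star(\xi)-e_{j-1}(h-1)-\eta$. This set does not depend on time and contains no optimal action. Since $F\le Q^\star$, every optimal $a$ and every $b\in\mathcal B$ satisfy

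$$F(\xi,a)-F(\xi,b)\ge\eta-r_{j-1}(\xi,a). \tag{8}$$

Put $R:=m_j(h)V^\star(\xi)-e_j(h)+\eta\le1$. For $a\notin\mathcal B$, Equations (2), (5), and (6) give $Q^\pi(\xi,a)\ge R-r_j(\xi,a)$. For $b\in\mathcal B$, we have $Q^\pi(\xi,b)\ge0\ge R-1$. Average over actions and use $[x-\eta]_+\le x^2/(4\eta)$ to obtain

$$r_j(\xi)\le\frac{\pi(\mathcal B\mid\xi)^2}{4\eta}+\sum_a\pi(a\mid\xi)\,r_j(\xi,a). \tag{9}$$

Define $L_0:=0$ and

$$L_j:=\frac1{4\eta}\sum_\xi\int_0^\infty d(\xi)\,\pi(\mathcal B_j(\xi)\mid\xi)^2\,\mathrm d\tau .$$

Multiplying Equation (9) by $d(\xi)$ and unrolling it down the tree gives, for every nonterminal $\xi$,

$$\int_0^\infty r_j(\xi_0)\,\mathrm d\tau\le L_j,\qquad\int_0^\infty d(\xi)\sum_a\pi(a\mid\xi)\,r_j(\xi,a)\,\mathrm d\tau\le L_j. \tag{10}$$

Nothing so far depends on the number of actions.

**One exponential per round.** Suppose $\xi$ is binary and $\mathcal B_j(\xi)=\{b\}$. Let $p$ be the probability of the optimal action $a$, and put

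$$Y(\tau):=\frac1{p(\tau)}+\eta\int_0^\tau d(\xi)(1-p)^2 .$$

Equations (1) and (8) give

$$\dot Y\le d(\xi)\,r_{j-1}(\xi,a)\le d(\xi)\,p\,r_{j-1}(\xi,a)\,Y,$$

where the second inequality uses $pY\ge1$. By Grönwall's inequality and Equation (10), $Y\le Ne^{L_{j-1}}$ at all times. Summing over prefixes yields

$$L_j\le\frac{nN}{4\eta^2}\,e^{L_{j-1}}.$$

Put $P:=nN/\eta^3$ and $C_j:=L_j/\eta$. Since $\eta\le1/2$, we have $C_1\le P$ and $C_j\le Pe^{C_{j-1}/2}$. Using $\log P\le P/2$, induction gives $C_j\le\mathrm{tow}_{j-1}(P)$.

Whenever $V^\pi<m_k(H)V^\star-\delta$, we have $r_k(\xi_0)>\eta$. By Equation (10), these times have measure at most $C_k$. □

### D.2 Proof of Theorem 2(a)

At each nonterminal prefix, let $a$ be an optimal action, with probability $p$ and log-odds $z$. Let $b$ be the other action. The dynamics give

$$\frac{\mathrm d}{\mathrm d\tau}(z-e^{-z})=d(\xi)(1-p)D,\qquad\frac{\mathrm d}{\mathrm d\tau}e^z=d(\xi)p^2D\le1 .$$

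Since $e^{-z(0)}\le N$, the second relation implies $z(T)-z(0)\le\log(1+NT)$. The first then implies

$$\int_0^Td(\xi)(1-p)D\,\mathrm d\tau\le N+\log(1+NT).$$

For the exact mixture,

$$(1-p)D=(1-\lambda)(1-p)\big[V^\star(\xi)-Q^\star(\xi,b)\big]+\lambda\big[Q^\pi(\xi,a)-V^\pi(\xi)\big].$$

Multiply by $d(\xi)$ and sum over prefixes. The first terms telescope to $(1-\lambda)(V^\star-V^\pi)$; this is the regret decomposition of Anonymous (2027, Proposition 1).

The last bracket is nonnegative at step $H$, where $Q^\pi=Q^\star$. At each of the other $H$ steps it is at least $-V^\pi(\xi)$. The sum of $d(\xi)V^\pi(\xi)$ over one step is at most $V^\pi$. Hence

$$\sum_\xi d(\xi)(1-p)D\ge(1-\lambda)V^\star-(1-\lambda+\lambda H)V^\pi .$$

Integrate over $[0,T]$ and divide by $(1-\lambda+\lambda H)T$, which is at least $T$. □

### D.3 Proof of Theorem 3(b) and (c)

Fix a prefix with $K'\le K$ actions, and suppress it from the notation. Equation (4) conserves the sum of its logits, which we normalize to zero. Put

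$$x_a:=e^{-\theta_a},\qquad Z:=\sum_ae^{\theta_a},\qquad s(\tau):=\int_0^\tau\frac{d}{Z}.$$

Then $\prod_ax_a=1$, $Z\ge K'$, and $\pi_a=1/(x_aZ)$. With primes denoting derivatives in $s$,

$$|x_a'|\le1,\qquad(x_b-x_a)'=F_a-F_b .$$

For a nonempty set $\mathcal B$ of actions,

$$d\,\pi(\mathcal B)^2\,\mathrm d\tau\le\min\Big\{Z,\ \frac{K}{\min_{b\in\mathcal B}x_b^2}\Big\}\,\mathrm ds .$$

**Part (b).** Use Section D.1 with $k=1$, so that $\eta=\delta/(2H+4)$. Initially every $x_a$ equals one. Since $r_0=0$, Equation (8) gives $x_b\ge\max\{1-s,\eta s\}$ for $b\in\mathcal B_1$. Splitting the integral at $s=1/2$ gives

$$\int_0^\infty d\,\pi(\mathcal B_1)^2\,\mathrm d\tau\le2K+2K/\eta^2\le4K/\eta^2 .$$

Thus $L_1\le nK/\eta^3$, and the time below the target is at most $L_1/\eta$.

**Part (c).** Keep the boundary values and the formula for $\psi$ from Section D.1, but replace the recursions by

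$$m_j(h)=m_j(h-1)\psi^{K-1},\qquad e_j(h)=e_j(h-1)+(K-1)\big[e_{j-1}(h-1)+\eta\big]+\eta .$$

The quantity $e_k(H)$ is proportional to $\eta$, so we can choose $\eta$ with $e_k(H)+\eta=\delta$. Induction, using $1-\psi^{K-1}\le(K-1)(1-\psi)$, gives $1-m_k(H)\le\binom Hk((K-1)\alpha)^k$.

Sort the optimal action values as $q_1\ge q_2\ge\cdots$. Cut the list after the first $i$ for which $q_{i+1}<\psi q_i-e_{j-1}(h-1)-\eta$. Let $\mathcal G$ and $\mathcal B$ be the actions before and after the cut, with $\mathcal B$ empty if there is no cut.

Every action in $\mathcal G$ has optimal value at least $\psi^{K-1}q_1-(K-1)[e_{j-1}(h-1)+\eta]$. Equations (9) and (10) therefore still hold. By Equation (7), Equation (8) holds for all $a\in\mathcal G$ and $b\in\mathcal B$.

Suppose $\mathcal B$ is nonempty. Write $L=L_{j-1}$ and $r_a=r_{j-1}(\xi,a)$. Then

$$\frac{\mathrm d}{\mathrm d\tau}\sum_{a\in\mathcal G}\theta_a=d\sum_{a\in\mathcal G,\,b\in\mathcal B}\pi_a\pi_b(F_a-F_b)\ge-d\sum_{a\in\mathcal G}\pi_ar_a .$$

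Initially $|\theta_a|\le\log N$. Equation (10) thus gives $x_{\mathcal G}:=\min_{a\in\mathcal G}x_a\le X:=Ne^L$ at all times. For $b\in\mathcal B$ and almost every $s$,

$$(x_b-x_{\mathcal G})'\ge\eta-X\sum_{a\in\mathcal G}r_a/x_a .$$

The last sum has $s$-integral at most $L$, again by Equation (10). Hence $x_b\ge\eta s-X(L+1)$. This is at least $\eta s/2$ once $s\ge s_0:=2X(L+1)/\eta$.

For $s\le s_0$, we use $Z=\sum_a\prod_{a'\ne a}x_{a'}\le K(N+s)^{K-1}$. Since $N\le s_0\le2Ne^{2L}/\eta$,

$$\int_0^\infty d\,\pi(\mathcal B)^2\,\mathrm d\tau\le K(2s_0)^K+4K/\eta^2 .$$

It follows that $L_j\le C'nN^Ke^{2KL_{j-1}}$ for some $C'=C'(K,\eta)$. The last step of Section D.1, applied to $C_j:=4KL_j/\eta$, completes the proof. □

## E Proofs of the Lower Bounds

### E.1 Proof of Theorems 1(b), 2(b), and 3(a)

**Feedback.** Fix $\mu\in\{0,\alpha\}$. Actions labeled Safe receive the feedback $\mu Q^\pi+(1-\mu)Q^\star$. All other actions receive $\alpha Q^\pi+(1-\alpha)Q^\star$. This rule has residual $\alpha$, and it is the exact mixture when $\mu=\alpha=\lambda$.

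Set $\bar y_0(h)=0$, and $\bar y_j(0)=1$ for $j\ge1$. For $j,h\ge1$, define

$$\bar y_j(h):=\bar y_j(h-1)\,\frac{1-\alpha+\alpha\bar y_{j-1}(h-1)}{1-\mu+\mu\bar y_j(h-1)}. \tag{11}$$

For $\mu=0$, this is Equation (2), so $\bar y_j=m_j$. For $\mu=\alpha=\lambda$, let $f_j(h):=\mathbb P(\mathrm{Binomial}(h,\lambda)\le j)$. The identity $f_j(h)=(1-\lambda)f_j(h-1)+\lambda f_{j-1}(h-1)$ shows that $f_{j-1}/f_j$ solves Equation (11). Hence $\bar y_j=u_j$. In both cases $\bar y_j(h)\in[0,1]$.

**Nested Hard-Safe trees.** Define trees $\mathcal T_j(h)$ and numbers $y_j(h)$ recursively.

- $\mathcal T_0(h)$ is a *lock*: one decision whose actions return one and zero. Set $y_0(h)=0$.
- For $j\ge1$, $\mathcal T_j(0)$ is a leaf with return one. Set $y_j(0)=1$.
- For $j,h\ge1$, put
$$c:=\frac{1-\alpha+\alpha y_{j-1}(h-1)+\eta}{1-\mu+\mu y_j(h-1)},\qquad y_j(h):=\min\{c,1\}\,y_j(h-1).$$
If $c\ge1$, let $\mathcal T_j(h):=\mathcal T_j(h-1)$. Otherwise, the root has two actions. Hard leads to $\mathcal T_{j-1}(h-1)$. Safe leads to $\mathcal T_j(h-1)$ with all returns multiplied by $c$.

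By induction, $\mathcal T_j(h)$ has optimal return one and at most $h+1$ decisions per trajectory. It has at most $2\sum_{i\le j}\binom hi-1$ nonterminal prefixes, and each lock lies below exactly $j$ Hard actions.

Call the Hard actions and the rewarding actions of locks *rare*. The policy that never takes a rare action has return $y_j(h)$. We use $\mathcal T_k(H)$ and initialize every rare action with probability $1/N$.

**The plateau return.** We claim that $y_j(h)\le\bar y_j(h)+e_j(h)$, with $e_j$ from Equation (5). The boundary cases are immediate. For the induction step, abbreviate $y=y_j(h-1)$ and $\bar y=\bar y_j(h-1)$, and let $U$ be the numerator of $c$. The function $\phi(x)=x/(1-\mu+\mu x)$ is increasing and at most one on $[0,1]$.

If $y\le\bar y$, then $y_j(h)\le\phi(y)U\le\phi(\bar y)U$. If $y>\bar y$, then

$$y_j(h)\le c\bar y+(y-\bar y)\le\phi(\bar y)U+e_j(h-1).$$

In either case, $\phi(\bar y)U\le\bar y_j(h)+e_{j-1}(h-1)+\eta$. Equation (5) now proves the claim.

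**Hard actions stay suppressed.** Let $\tau_1$ be the first time at which some rare action has probability $3/N$. Until then, a continuation from any prefix takes a rare action with probability at most $3(H+1)/N\le\eta/4$. If $\xi$ is the root of a scaled copy of $\mathcal T_j(h)$, it follows that

$$|V^\pi(\xi)-y_j(h)V^\star(\xi)|\le\eta V^\star(\xi)/4. \tag{12}$$

Apply this to the two children of a Hard-Safe prefix $\xi$. The choice of $c$ gives

$$F(\xi,\mathrm{Safe})-F(\xi,\mathrm{Hard})\ge\eta V^\star(\xi)/2 .$$

Therefore the probability $p$ of Hard decreases on $[0,\tau_1]$.

**Each Hard action takes a logarithm of the clock.** Define

$$s_\xi(\tau):=\frac\eta8\int_0^\tau d(\xi)V^\star(\xi).$$

Since $p\le1/2$, Equation (1) gives $p\le1/(N+s_\xi)$ on $[0,\tau_1]$. The Hard child $\xi'$ has the same optimal value as $\xi$, so

$$s_{\xi'}=\int p\,\mathrm ds_\xi\le\log(1+s_\xi/N).$$

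The clock of the Safe child is at most $s_\xi$, and the root clock is at most $\tau$.

Put $X:=\eta N/32\ge3/4$, and suppose that $\tau_1\le\mathrm{tow}_k(X)$. For $x\ge3/4$ we have $\log(1+e^x/N)\le x$. Every lock lies below $k$ Hard actions, so its clock at time $\tau_1$ is at most $X$.

Let $q$ be the probability of the rewarding action at a lock $\xi$. The feedback gap there is $V^\star(\xi)$. Equation (1) gives, with a factor of two to spare,

$$1/q\ge N-16s_\xi/\eta\ge N/2 .$$

Thus every rare action has probability at most $2/N$ at time $\tau_1$, a contradiction. Equation (12) therefore holds up to time $\mathrm{tow}_k(X)$, and throughout that period

$$V^\pi\le\bar y_k(H)+e_k(H)+\eta/4\le\bar y_k(H)+\delta .$$

This proves Theorems 1(b) and 2(b).

**Uniform initialization.** For integer $N$, recursively replace each non-rare action and its subtree by $N-1$ identical copies. The uniform policy gives every rare action probability $1/N$. The vector field is smooth and invariant under permutations of sibling copies, so those copies remain identical during learning.

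Under Equation (4), each rare probability obeys Equation (1) with its right side multiplied by $N/(N-1)\in[1,2]$. The estimate at Hard-Safe prefixes needs only a factor of at least one. The estimate at locks allows a factor of two. The same proof therefore gives Theorem 3(a). □

### E.2 Proof of Proposition 1

Write $N=M^2$. At the root, action $a$ leads to a lock. Action $b$ leads to a chain of five binary decisions, which returns $3/4$ if all five are correct and terminates with zero at the first error. Let $p$ be the probability of $a$, let $q$ be the success probability of the lock, and let $q_1,\dots,q_5$ be the correct-action probabilities in the chain. Initialize $p=q=M^{-2}$ and $q_i=1/M$. For every $\lambda$, the probabilities $q$ and $q_i$ are nondecreasing.

**The case $\lambda=0$.** The feedback $Q^\star$ has residual $\alpha$ for every $\alpha\in(0,1)$. Theorem 1(a), with $k=1$ and $\alpha=\delta=1/100$, gives time $O(N)$.

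**The case $\lambda=1$.** Here $\frac{\mathrm d}{\mathrm d\tau}\log q_i\le\prod_jq_j$. All $q_i$ thus remain at most $2/M$ until time $M^5(\log2)/32$. During this period $Q^\pi(\xi_0,b)\le32M^{-5}<q$, so $p$ increases.

By Equation (1), $1/q$ decreases at rate at least $M^{-2}/100$ until $q=0.9$. This takes time at most $100M^4$. The root gap is then at least $1/2$, so $p$ reaches $0.9$ within a further $200M^2$. For large $M$, both stages fit within the period, and the return reaches $0.81$.

**The case $\lambda=1/2$.** Equation (1) gives $p,q\le2/M^2$ until time $M^2/2$. Every gap in the chain is at least $3/8$. Applying Equation (1) to $q_1,\dots,q_5$ in turn shows that all five reach $0.99$ by a time $\tau_0=O(M)$. From then on, $Q^\pi(\xi_0,b)\ge5/8$.

After $\tau_0$, and as long as $q\le1/8$, the root gap satisfies

$$D=\tfrac18+\tfrac12\big[q-Q^\pi(\xi_0,b)\big]\le-\tfrac18 .$$

Hence $1/p\ge M^2/2+(\tau-\tau_0)/32$, and

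$$1/q\ge M^2-\int_0^\tau p\ge M^2-1-32\log(1+\tau).$$

It follows that $q\le1/8$ until time $e^{\Omega(M^2)}$. Until then, both root actions have value at most $3/4$. □

## F Proofs of the Corollaries

**Proof of Corollary 1.** A deterministic binary tree has $n<2^{H+1}$. The upper bound follows from Theorem 1(a), with index $k+1$ and $\delta<m_{k+1}(H)-v$. For $k\ge1$, the lower bound follows from Theorem 1(b) with $\delta<v-m_k(H)$. For $k=0$, a single lock initialized at $1/N$ needs time at least $N-1/v$, by Equation (1).

For the asymptotic height, we use the Hammersley–Kingman–Biggins theorem (Biggins, 1976). Consider a supercritical branching random walk whose first-generation displacements $X_i$ satisfy $\Lambda(s):=\mathbb E\sum_ie^{sX_i}<\infty$ for all $s\ge0$. On survival, its maximal position after $H$ rounds, divided by $H$, converges almost surely to $\inf_{s>0}s^{-1}\log\Lambda(s)$.

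In our process, each individual is replaced by one copy at displacement zero and, with probability $\alpha$, another at displacement one. Survival is certain, and $\Lambda(s)=1+\alpha e^s$. Thus $\Gamma_H/H\to\kappa_\alpha$, and every fixed quantile has the same limit. Jensen's inequality gives $\log(1+\alpha e^s)\ge\log(1-\alpha+\alpha e^s)\ge\alpha s$, so $\kappa_\alpha\ge\alpha$. Taking $s=1$ gives $\kappa_\alpha\le e\alpha$. □

**Proof of Corollary 2.** Since $u_1(H)<1-\epsilon$ and $u_j(H)=1$ for $j>H$, we have $1\le k\le H$. The lower bound is then Theorem 2(b).

The ratio $\mathbb P(B=i-1)/\mathbb P(B=i)=iw/(H-i+1)$ increases in $i$. Therefore

$$u_\ell(H)\le\frac{\ell w}{H-\ell+1}\qquad(1\le\ell\le H). \tag{13}$$

For $w=1$ and $\ell\le H/3$, the right side is below $1/2$. This proves the last statement of the corollary.

For the upper bound, put $\ell=k+1$. By Theorem 1(a), it suffices to show that $m_{8\ell}(H)>1-\epsilon$ when $\alpha=\lambda$. This is immediate if $8\ell>H$, so assume $8\ell\le H$.

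Since $u_\ell(H)\ge1-\epsilon\ge1/2$, Equation (13) gives $x:=\lambda H/\ell\le2$. In particular $\lambda\le1/4$, so $(1-\lambda)^H\ge4^{-\lambda H}\ge16^{-\ell}$. Using $\binom H\ell\ge(H/\ell)^\ell$, we obtain

$$\epsilon\ge1-u_\ell(H)\ge\mathbb P(B=\ell)\ge(x/16)^\ell .$$

Equation (3) gives $1-m_{8\ell}(H)\le(ex/8)^{8\ell}$. For $0<x\le2$, we have $(ex/8)^8\le\frac x2(e/4)^8<x/16$. Hence $1-m_{8\ell}(H)<\epsilon$. □
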